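# The Price of Unknown Correlation for Empirical Bayes FCR-Controlling Intervals, and the Role of the Mixed Prior

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies empirical Bayes intervals for $p$ normal means when only a fixed number $n\ge2$ of arrays is observed and the covariance matrix of the errors is unknown. The variances are bounded and the correlations are unrestricted. I show that the prior can still be learned, and I determine the price. Up to powers of $\log\log p$, the minimax Wasserstein rate for a general centered prior is $(\log p)^{-1/4}$, the square root of the classical deconvolution rate. For a normal prior the rate falls from $p^{-1/2}$ to exactly $(\log p)^{-1/2}$. A point mass at zero removes this loss. The rate is $(\log p)^{-1/2+o(1)}$ if the point mass exceeds one half and the remainder is unspecified, and it is exactly $p^{-1/2}$ under the normal-mixture model. I also construct intervals that control the Bayes FCR in finite samples for every such covariance matrix and every selection rule. When a fixed fraction of the genes is selected, their length approaches that of the best Lipschitz gene-wise rule chosen with knowledge of the true means, at an arbitrarily slightly stricter level. For general priors the excess length has exponent $1/4$ in $\log p$, and this is optimal.

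**Keywords:** False coverage rate, mixed prior, correlated errors, deconvolution, minimax rate.

## 1. Introduction

Empirical Bayes intervals for selected genes are short because thousands of other genes reveal the prior. In a microarray experiment, however, the errors are correlated across genes, and a handful of arrays cannot estimate their covariance matrix. Correlation can widen, narrow or skew the histogram of the observations, and so can true effects. It is therefore unclear whether any strength can be borrowed at all.

Benjamini and Yekutieli (2005) introduced the false coverage rate (FCR) and controlled it by lengthening the usual intervals. Zhao and Hwang (2012) controlled a Bayes version of it with much shorter intervals. Qiu and Hwang (2007) found that a normal prior fitted microarray data poorly and added a point mass at zero. Zhao (2009), the starting point of this paper, derived empirical Bayes FCR-controlling intervals for that mixed prior. His guarantee is asymptotic and assumes independent errors with one known variance. He names unknown and unequal variances as the next problem.

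Efron (2007) showed how seriously correlation affects large-scale inference. Sun and Stephens (2018) showed that it derails estimates of the prior, and proposed fitting the prior and the realized noise distribution together by penalized likelihood. Gerard and Stephens (2020) used a factor model. Fan and Han (2017) estimated the false discovery proportion using a structured covariance estimate and a growing number of arrays.

The closest theory for the prior that I know of is that of Chen, Deb and Ignatiadis (2026) and Han and Zhang (2026). The latter use one array with known variances and obtain the Wasserstein rate $(\log n_*)^{-1/2}$, where $n_*$ is $p$ divided by the largest eigenvalue of the correlation matrix. One pervasive factor makes $n_*$ bounded, and then this gives no consistency. Deconvolution from repeated measurements (Kotlarski 1967; Gassiat, Le Corff and Lehéricy 2022) does not apply either. It needs the errors of two arrays, tabulated over genes, to follow a product law. Unequal variances and correlation both destroy this property.

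In this paper, I place no restriction on the correlations and keep the number of arrays fixed. I find the minimax exponent for learning the prior in four models and carry the upper bounds over to intervals. It turns out that correlation can imitate only two features of a prior: its location, and a normal component with variance of order about $(\log p)^{-1/2}$. A point mass at zero rules out both. Thus the two-parameter mixed prior is learned at the rate $p^{-1/2}$, while the one-parameter normal prior is learned only at a logarithmic rate.

Several devices are borrowed. Imaginary noise is added as in Stefanski (1989), and rotation invariance is used as in Langsrud (2005). The cancellation of a common factor from two channels without common zeros comes from blind channel identification (Xu, Liu, Tong and Kailath 1995). Analytic continuation of such a relation is central in Gassiat et al. (2022). The worst case over a confidence set is taken as in Genovese and Wasserman (2006) and Ignatiadis and Wager (2022).

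Section 2 gives the model and the main theorem. Section 3 constructs the intervals. Section 4 contains the upper bounds and section 5 the lower bounds. All proofs are in the supplementary materials.

## 2. Model for the Means and the Errors

### 2.1. Model Assumption

Let $\theta_1,\dots,\theta_p$ be i.i.d. from an unknown prior $G$. Given $\theta$, one observes $n\ge2$ independent arrays from $N_p(\theta,n\Sigma)$. Write their average as $X=\theta+Z$. Let $Y_j\in\mathbb R^{n-1}$ contain the orthonormal contrasts of gene $j$, divided by $\sqrt n$. Then $Z$ and the $n-1$ contrast vectors are i.i.d. $N_p(0,\Sigma)$ and independent of $\theta$.

The only assumption on $\Sigma$ is a known bound on the variances. After rescaling, it reads

$$\max_j\Sigma_{jj}\le1.\tag{1}$$

The matrix may be singular and may have any number of strong factors.

Fix $B\ge3$ and $1/2<\pi_*<1$. I consider four classes of priors.

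- $\mathcal G_1$: all $G$ with mean zero and $\int t^4dG\le B$.
- $\mathcal G_2$: $N(0,\tau^2)$, with $\tau$ in a nondegenerate compact subinterval of $(0,\infty)$.
- $\mathcal G_3$: all $G$ with $G(\{0\})\ge\pi_*$ and $\int t^4dG\le B$.
- $\mathcal G_4$: the normal-mixture priors $\pi_0\delta_0+(1-\pi_0)N(0,\tau^2)$, with $(\pi_0,\tau)$ in a nondegenerate compact rectangle in $(0,1)\times(0,\infty)$.

Each class fixes the location of the prior. Some such restriction is needed, since equicorrelated errors shift all observations by a common random amount.

### 2.2. The Price of Correlation

Let $W_1$ be the Wasserstein distance, and put $\ell=\log\log p$ for $p\ge16$. Call $r_p$ an *upper bound* if, for each $\alpha>0$, there are an estimator and a constant $C$ with $P(W_1(\hat G,G)>Cr_p)\le\alpha$ for all large $p$, all $G$ in the class and all $\Sigma$ satisfying (1). Call it a *lower bound* if, for some $c>0$ and all large $p$, every estimator has $P(W_1(\hat G,G)\ge cr_p)\ge1/4$ at some such $(G,\Sigma)$.

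**Theorem 2.1** *For every fixed $n\ge2$, the lower and upper bounds in the following table hold.*

| Prior | Lower bound | Upper bound | Rate if $\Sigma=I$ is known |
|---|---|---|---|
| $\mathcal G_1$, general | $(\log p)^{-1/4}$ | $\ell\,(\log p)^{-1/4}$ | $(\log p)^{-1/2}$ |
| $\mathcal G_2$, normal | $(\log p)^{-1/2}$ | $(\log p)^{-1/2}$ | $p^{-1/2}$ |
| $\mathcal G_3$, general mixed | $(\log p)^{-1/2}$ | $\ell^2(\log p)^{-1/2}$ | $(\log p)^{-1/2}$ |
| $\mathcal G_4$, normal-mixture | $p^{-1/2}$ | $p^{-1/2}$ | $p^{-1/2}$ |

The last column is classical and is shown for comparison; see Dedecker and Michel (2013) for the nonparametric rate. Theorem 2.1 follows from Theorems 3.1, 4.1–4.3 and 5.1.

## 3. Separating the Prior from the Errors

### 3.1. Three Properties of the Realized Errors

For a law $H$ of $(z,y)\in\mathbb R\times\mathbb R^{n-1}$, define

$$A_H(s)=\int e^{is(z+iy_1)}dH\quad(s\in\mathbb C),\qquad d_H(u)=\log\int e^{uz}dH-\log\int e^{uy_1}dH\quad(u\in\mathbb R).$$

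Let $g$ be the characteristic function of $G$. If $H$ is the empirical law of the $(Z_j,Y_j)$, the statistic

$$M(s)=\frac1p\sum_je^{is(X_j+iY_{j1})}\tag{2}$$

has conditional mean $g(s)A_H(s)$ given the errors. The task is to split this product.

Suppose for a moment that $g$ is entire. Its zeros come in mirror pairs $a,-\bar a$. The zeros of $A_H$ almost surely contain no such pair, because the law of $(Z_j+iY_{j1})_j$ is invariant under rotation of the complex plane. This assigns each zero to its owner. What remains undetermined is a factor without zeros, essentially a normal characteristic function. Gaussian concentration of $d_H$ limits its variance.

The following conditions make this quantitative, and they do not require $g$ to be entire. Fix $0<\delta<1/4$, and put $\kappa=2^{n/2}/\delta$ and $T=\sqrt{\log p}/\ell^2$. Call $H$ *regular* if it has three properties.

**(N1)** $\int\exp\{(z^2+|y|^2)/4\}\,dH\le\kappa$.

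**(N2)** Let $N(a)$ count, with multiplicity, the zeros of $A_H$ of modulus at most $|a|$. Any two zeros $a,b$, possibly equal, satisfy
$$\Big|\frac a{|a|}+\frac{\bar b}{|b|}\Big|\ge\frac{\delta}{2N(a)^2N(b)^2}.$$

**(N3)** $\int_{\mathbb R}|d_H(u)|\,(T+|u|)^{-3}du\le2/(\delta T)$.

### 3.2. Bayes FCR Controlling Interval

For a candidate mean vector $v\in\mathbb R^p$, let $H_v$ be the empirical law of the $(X_j-v_j,Y_j)$, and let $P_v$ be that of the $(v_j,X_j,Y_j)$. Let $Q(G,H)$ be the law of $(t,t+z,y)$ when $t\sim G$ and $(z,y)\sim H$ are independent. A *box* is a product of intervals, possibly unbounded.

Given a class $\mathcal G$, let $\Theta$ consist of the pairs $(v,G')\in\mathbb R^p\times\mathcal G$ for which $H_v$ is regular and

$$\sup_{\text{boxes }D}|P_v(D)-Q(G',H_v)(D)|\le\epsilon_p:=3\sqrt{\frac{(2n+3)\log(p+1)+\log(1/\delta)}p}.\tag{3}$$

For a selected set $\mathcal R$ of size $R$ and confidence sets $CI_j$, put

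$$V=\#\{j\in\mathcal R:\theta_j\notin CI_j\},\qquad \bar V=\max_{(v,G')\in\Theta}\#\{j\in\mathcal R:v_j\notin CI_j\},$$

with $\bar V=0$ if $\Theta$ is empty. The quantity $\bar V$ is a function of the data and the reported sets. The Bayes FCR is $E\{V/\max(R,1)\}$.

**Theorem 3.1** *For every $p\ge16$, $G\in\mathcal G$ and $\Sigma$ satisfying (1),*
$$P\{(\theta,G)\in\Theta\}\ge1-4\delta.$$
*On this event $V\le\bar V$ for all selections and all confidence sets simultaneously. Hence any procedure with $\bar V\le qR$ has $P(V>qR)\le4\delta$ and Bayes FCR at most $q+4\delta$.*

The proposed procedure is:

$$\text{report the intervals of smallest average length subject to }\bar V\le qR.\tag{4}$$

It suffices to come within $1/p$ of the infimum, using rational endpoints. By (N1), the intervals $X_j\pm2\sqrt{\log(\kappa p)}$ always satisfy the constraint. Running (4) at level $q-4\delta$ gives Bayes FCR at most $q$.

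## 4. Empirical Bayes Approach

### 4.1. Nonparametric Priors

A *gene-wise rule* is a set $\Gamma\subset\mathbb R^{n+1}$. It reports $CI_j=\{t:(t,X_j,Y_j)\in\Gamma\}$. Examples are $t$-intervals, shrinkage intervals, and Zhao's (2009) intervals with zero added or removed.

Write $V(\Gamma)$ and $\bar V(\Gamma)$ for the corresponding counts. Let $\Gamma^\eta$ be the set of points at distance at most $\eta$ from $\Gamma$. Let $b(\eta)$ be the observable number of unselected genes whose $(X_j,Y_j)$ lies within $\eta$ of that of a selected gene.

**Theorem 4.1** *Take $\mathcal G=\mathcal G_1$ and $r_p=\ell(\log p)^{-1/4}$, or $\mathcal G=\mathcal G_3$ and $r_p=\ell^2(\log p)^{-1/2}$. There are $C$ and $p_0$, depending only on $n$, $\delta$ and $\mathcal G$, such that the following hold whenever $p\ge p_0$ and $(\theta,G)\in\Theta$.*

*(a) Every $(v,G')\in\Theta$ satisfies $W_1(G',G)\le Cr_p$.*

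*(b) For every $\mathcal R$, every $\Gamma$ and every $0<\eta\le1$,*
$$\bar V(\Gamma^\eta)\le V(\Gamma)+b(\eta)+Cp\,r_p/\eta.$$

Thus any prior appearing in $\Theta$ attains the upper bound of Theorem 2.1. Part (b) is deterministic on the stated event, so $\Gamma$ may be chosen after seeing $\theta$.

**Corollary 4.1** *In the setting of Theorem 4.1, fix $\beta,\sigma_0,\epsilon,a>0$. Suppose that $\Sigma\succeq\sigma_0^2I$ and that the $K\ge\beta p$ largest $|X_j|$ are selected. The following holds with probability at least $1-4\delta-o(1)$, uniformly in $G$ and $\Sigma$. For every gene-wise interval rule with $a$-Lipschitz endpoints and $V\le(q-\epsilon)K$, the average length of (4) exceeds that of the rule by at most $C'r_p$. Here $C'$ depends only on $C,\beta,\epsilon$ and $a$.*

### 4.2. Normal and Normal-Mixture Priors

For the two parametric classes the estimators are explicit. For $\mathcal G_2$, let $\tau_{\max}$ be the largest allowed $\tau$, let $u=\{\log p/(2\tau_{\max}^2+8)\}^{1/2}$, and put

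$$\hat\tau^2=\frac2{u^2}\log\frac{\sum_je^{uX_j}}{\sum_je^{uY_{j1}}},\tag{5}$$

truncated to the allowed range.

**Theorem 4.2** *For large $p$, $|\hat\tau^2-\tau^2|\le C(\log p)^{-1/2}$ with probability at least $1-4\delta$, uniformly over $\mathcal G_2$ and (1).*

For $\mathcal G_4$, put $\lambda=\log\{(1-\pi_0)/\pi_0\}$. Then $g(s)=\pi_0\{1+e^{\lambda-\tau^2s^2/2}\}$, which vanishes at $\zeta=\sqrt{2(\lambda+i\pi)}/\tau$ and at $-\bar\zeta$. For a candidate $G'$ with corresponding $\tau'$ and $\zeta'$, define

$$\psi(G')=|M(\zeta')|+|M(-\overline{\zeta'})|.\tag{6}$$

Let $\tilde\tau$ be the largest $\tau'$ among candidates with $\psi(G')\le p^{-1/4}$, or $0$ if there are none. Let $\hat G$ minimize $\psi$ over the candidates with $\tau'^2\ge\tilde\tau^2/2$. The first step prevents confusion with the other zeros of $g$.

The characteristic function of $\hat G$ is at least $\hat\pi_0$ on the real line. By Wiener's lemma, $\hat G$ has a convolution inverse $\hat G^{-1}$, which is a finite signed measure. Let $F_p$ be the empirical law of the $(X_j,Y_j)$. Define

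$$\hat H=\hat G^{-1}*F_p,\qquad\hat Q=Q(\hat G,\hat H),$$

where convolution acts on the first coordinate and $Q$ is extended linearly. For fixed $d$, let $\mathcal D$ consist of the Boolean combinations of at most $d$ polynomial inequalities of degree at most $d$.

**Theorem 4.3** *For large $p$, with probability at least $1-4\delta$, uniformly over $\mathcal G_4$ and (1),*
$$|\hat\pi_0-\pi_0|+|\hat\tau-\tau|+\sup_{D\in\mathcal D}|\hat Q(D)-P_\theta(D)|\le Cp^{-1/2}.$$
*The constant depends only on $n$, $\delta$, $d$ and $\mathcal G_4$.*

Suppose genes are selected by a data-driven threshold on $|X_j|$ or on a $t$-statistic, and receive intervals of Zhao's form with arbitrary tuning constants. Then $V=pP_\theta(D)$ for some $D\in\mathcal D$, with $d$ fixed. On the event of Theorem 4.3, the requirement $p\hat Q(D)+C\sqrt p\le qR$ guarantees $V\le qR$. It also admits every such rule with $V\le qR-2C\sqrt p$. Under the normal-mixture model the loss in level therefore vanishes once $R/\sqrt p\to\infty$, whatever the correlations are.

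## 5. Lower Bounds

**Theorem 5.1** *Fix $n\ge2$.*

*(a) The four lower bounds in Theorem 2.1 hold.*

*(b) Suppose a procedure always selects at least one gene and has $P(V>R/2)\le1/4$ for all $G\in\mathcal G_1$ and all $\Sigma$ satisfying (1). For large $p$ there is a $\Sigma\succeq I/2$ satisfying (1) under which, when $\theta=0$, its average length is at least $c(\log p)^{-1/4}$ with probability at least $1/2$. Here $c>0$ is an absolute constant.*

The hypothesis of (b) holds for any such procedure with Bayes FCR at most $1/8$. It also holds for (4) when $q\le1/2$ and $\delta\le1/16$. At $\theta=0$ the rule $CI_j=\{0\}$ has no length and makes no errors. So the exponent $1/4$ in Corollary 4.1 cannot be improved.

## 6. Discussion

The mixed prior was introduced because it fits expression data. The results above give a second reason for it: it preserves the independent-error rates under arbitrary correlation, up to $\ell^2$ in the nonparametric case. General and normal priors pay a definite price, and no fixed number of further arrays changes the exponents.

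Several questions remain. The factors $\ell$ and $\ell^2$ may not be necessary. Procedure (4) shows what is attainable, but I have no efficient algorithm for it. In contrast, (5) is a formula and (6) needs only two-dimensional searches. The results use Gaussian errors, bounded variances, and effects drawn independently of the errors. Corollary 4.1 requires a fixed fraction of the genes to be selected. Its benchmark is a gene-wise rule, and a statistician who knew $\Sigma$ could sometimes do better by combining genes.

## Supplementary Materials

### A.1. Technical Details of Mathematical Results

Constants $c,C>0$ may change from line to line and never depend on $p$, $\Sigma$ or the particular prior. Except in the proof of Theorem 3.1, $p$ is large. The set $\Theta$ is defined by Borel conditions, so the maxima and selections above can be taken universally measurable.

From $ar\le a^2+r^2/4$ and Jensen's inequality, (N1) implies

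$$\int e^{a|(z,y)|}dH\le\kappa e^{a^2}\quad(a\ge0),\qquad\int e^{uz}dH\ge e^{-C|u|}.\tag{A.1}$$

I also use the standard Vapnik–Chervonenkis (VC) bounds. Take $p$ independent points, not necessarily identically distributed, and a class of sets of VC dimension $m$. The expected largest deviation of the empirical frequencies from their means is at most $2\{2(m+1)\log(p+1)/p\}^{1/2}$, and also at most $C\sqrt{m/p}$. Both follow from symmetrization, the second with chaining (van der Vaart and Wellner 1996, Chapter 2).

**Proof of Theorem 3.1.**

Let $H=H_\theta$. I show that each of (N1), (N2), (N3) and (3) fails with probability at most $\delta$.

By (1), the integral in (N1) has expectation at most $2^{n/2}$. Markov's inequality applies.

For (N2), multiply all $Z_j+iY_{j1}$ by $e^{i\alpha}$, where $\alpha$ is an independent uniform angle. This preserves their joint law, multiplies the zeros by $e^{-i\alpha}$, and leaves the counts $N(a)$ unchanged. Condition on the unrotated errors. For each ordered pair of zeros, the left side of (N2) is distributed as $2|\cos\alpha|$, and $P(2|\cos\alpha|<x)\le x/2$. Since $\sum_aN(a)^{-2}\le\pi^2/6$, the failure probability is at most $(\delta/4)(\pi^2/6)^2<\delta$.

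For (N3), regard $\log p^{-1}\sum_je^{uZ_j}$ as a function of a standard normal vector. Its gradient is $u\Sigma^{1/2}w$ for a probability vector $w$, and $w^\top\Sigma w\le1$ by (1). By the Gaussian Poincaré inequality its variance is at most $u^2$. The two terms of $d_H(u)$ are i.i.d., so

$$E|d_H(u)|\le\sqrt2\,|u|.\tag{A.2}$$

Now use $\int|u|(T+|u|)^{-3}du=1/T$ and Markov's inequality.

For (3), condition on the errors. The points $(\theta_j,X_j,Y_j)$ are then independent with average law $Q(G,H)$. Boxes in $\mathbb R^{n+1}$ have VC dimension $2n+2$. By McDiarmid's inequality, the supremum exceeds its mean by more than $\{\log(1/\delta)/(2p)\}^{1/2}$ with probability at most $\delta$. This amount and the first VC bound add up to at most $\epsilon_p$.

The remaining claims follow from the definition of $\bar V$ and from $V\le R$. ∎

**Proof of Theorem 4.1.**

Three lemmas come first.

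**Lemma A.1** *If $H$ satisfies (N1) and (N2), then for $\rho\ge2$ and $|s|\le\rho$,*
$$|A_H(s)|+|A_H(-\bar s)|\ge\rho^{-C\rho^2}.$$

*Proof.* Write $A=A_H$. We have $A(0)=1$ and $|A(s)|\le\kappa e^{|s|^2}$. By the Schwarz lemma, all zeros have modulus at least some $c>0$. By Jensen's formula, the zeros $a_1,\dots,a_N$ in $|s|\le2\rho$ number at most $C\rho^2$.

Put $\Pi(s)=\prod_j(1-s/a_j)$. Since $|\Pi|\ge1$ on $|s|=4\rho$, the maximum principle gives $\log|A/\Pi|\le C\rho^2$ on $|s|\le4\rho$. The function $\log|A/\Pi|$ is harmonic on $|s|<2\rho$ and vanishes at the origin. Harnack's inequality therefore gives $\log|A/\Pi|\ge-C\rho^2$ on $|s|\le\rho$.

If $N=0$ we are done. Otherwise, for unit complex numbers $e_1,e_2$ and $r_1,r_2\ge c$, we have $|r_1e_1-r_2e_2|\ge c|e_1-e_2|$. So (N2) gives
$$|a_j+\bar a_k|\ge2a_*,\qquad a_*=c\delta/(4N^4).$$
It is then impossible to have both $|s-a_j|<a_*$ and $|-\bar s-a_k|<a_*$. Hence one of $s,-\bar s$ is at distance at least $a_*$ from every $a_j$. At that point $|\Pi|\ge(a_*/2\rho)^N\ge\rho^{-C\rho^2}$. ∎

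**Lemma A.2** *Put $\gamma=1/(8n+8)$. Suppose two laws on $\mathbb R^d$, $d\le n+1$, differ by at most $2\epsilon_p$ on boxes, and one has second moment at most $C$. Then they have a coupling $(U,U')$ with $E\min(1,|U-U'|)\le C'p^{-\gamma}$.*

*Proof.* Cut $[-p^\gamma,p^\gamma]^d$ into at most $Cp^{1/4}$ boxes of side at most $p^{-\gamma}$. Match as much mass as possible within each box. The unmatched mass is at most $Cp^{1/4}\epsilon_p+Cp^{-2\gamma}\le Cp^{-\gamma}$. ∎

**Lemma A.3** *Let $S\ge1$. Let $k$ be analytic on $|s|<S$, with $|k|\le C$ and $k(0)=1$. Let $\mu,\mu'$ be laws on $\mathbb R^d$, $d\le n$, with second moments at most $C$. Suppose their characteristic functions satisfy*
$$|\hat\mu'(s,\omega)-k(s)\hat\mu(s,\omega)|\le S^{-2d-2}$$
*for real $(s,\omega)\in\mathbb R\times\mathbb R^{d-1}$ of norm less than $S$. Then $W_1(\mu,\mu')\le C'/S$.*

*Proof.* Fix a smooth $\chi$ supported in the ball of radius $1/2$, with $\chi(0)=1$. Let $K_1$ and $K_2$ have Fourier transforms $\chi((s,\omega)/S)$ and $k(s)\chi((s,\omega)/S)$. By Cauchy's estimates, each derivative of $k(Ss)\chi(s,\omega)$ is bounded independently of $S$. Hence, for $i=1,2$,
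$$\int K_i=1,\qquad\int|x|^m|K_i(x)|\,dx\le CS^{-m}\quad(m=0,1,2).$$

Let $f$ be 1-Lipschitz with $f(0)=0$. Replacing $\mu'$ by $\mu'*K_1$, and $\mu$ by $\mu*K_2$, changes each integral of $f$ by at most $C/S$. The function $f_0=\mu'*K_1-\mu*K_2$ satisfies $|f_0|\le CS^{-d-2}$ by Fourier inversion, and $\int|x|^2|f_0|\le C$. Splitting at $|x|=S$ gives $|\int ff_0|\le C/S$. Kantorovich duality completes the proof. ∎

**Proof of the theorem.**

Let $(\theta,G)$ and $(v,G')$ belong to $\Theta$. Put $H=H_\theta$ and $H'=H_v$. These two laws have the same $y$-marginal. Let $g,g',h,h'$ be the characteristic functions of $G,G',H,H'$. Primes mark the candidate, and derivatives are written $\partial$. The functions $h(s,\omega)$ and $h'(s,\omega)$ are entire.

Put
$$\rho=c_0\sqrt{\log p}/\ell,\qquad J=p^{1/\ell},\qquad\mathcal E=J^{c_0^2},$$
where $c_0\in(0,1)$ will be chosen in Step 2. Until then, constants do not depend on $c_0$. Note that $e^{C\rho^2}=J^{o(1)}$ and $\rho^{C\rho^2}\le\mathcal E^C$. Also, any positive power of $J$ eventually exceeds any power of $\log p$.

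Let $\mathbb T=\{\omega\in\mathbb C^{n-1}:|\omega_i|=2\rho\text{ for all }i\}$, with its uniform probability measure. Regard $h(s)=h(s,\cdot)$ as an element of $L^2(\mathbb T)$. By Cauchy's formula, an entire function of $\omega$ is bounded on $\{\max_i|\omega_i|\le\rho\}$ by $2^{n-1}$ times its norm in this space. Moreover,
$$h(s,(is,0,\dots,0))=A_H(s),\qquad h(s,(-is,0,\dots,0))=\overline{A_H(-\bar s)}.$$
Lemma A.1, (A.1) and Cauchy's estimates thus give, for $|s|\le\rho$,

$$\mathcal E^{-C}\le\|h(s)\|,\ \|h'(s)\|\le\mathcal E^C,\qquad\|\partial h(s)\|\le\mathcal E^C.\tag{A.3}$$

*Step 1: eliminating the priors.* By (3), both $G*H$ and $G'*H'$ are within $\epsilon_p$ on boxes of the empirical law of the $(X_j,Y_j)$. Couple them by Lemma A.2. Then use
$$|e^a-e^b|\le\min(1,|a-b|)(|e^a|+|e^b|),$$
the Cauchy–Schwarz inequality and (A.1). This gives

$$|g(s)h(s,\omega)-g'(s)h'(s,\omega)|\le p^{-\gamma/2}e^{C\rho^2},\qquad s\in[-\rho,\rho],\ \omega\in\mathbb T.\tag{A.4}$$

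For $\omega,\tilde\omega\in\mathbb T$, consider the entire function
$$\Delta(s)=h(s,\omega)h'(s,\tilde\omega)-h(s,\tilde\omega)h'(s,\omega).$$
Writing $e=gh-g'h'$, we have
$$g(s)\Delta(s)=e(s,\omega)h'(s,\tilde\omega)-e(s,\tilde\omega)h'(s,\omega).$$
The moment bound gives $|g|\ge1/2$ on a fixed interval $[-s_0,s_0]$. So $|\Delta|\le p^{-\gamma/3}$ there, while $|\Delta|\le e^{C\rho^2}$ on $|s|\le4\rho$.

Apply the three circles theorem to $\Delta(s_0(w+w^{-1})/2)$ on $1\le|w|\le6\rho/s_0$. Every $s$ with $|s|\le\rho$ arises from some $w$ with $1\le|w|\le3\rho/s_0$. For such $w$ the inner circle has weight at least $\log2/\log(6\rho/s_0)\ge1/\ell$. Therefore

$$|\Delta(s)|\le J^{-\gamma/3}e^{C\rho^2}\le J^{-\gamma/4},\qquad|s|\le\rho.\tag{A.5}$$

*Step 2: the two error laws differ by a factor without zeros.* Take the inner product to be conjugate-linear in its second argument, and put
$$k_0(s)=\frac{\langle h'(s),h(s)\rangle}{\|h(s)\|^2},\qquad r(s)=h'(s)-k_0(s)h(s).$$
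Then $k_0(0)=1$, since the $y$-marginals agree. Lagrange's identity and direct differentiation give
$$\|h\|^2\|r\|^2=\frac12\iint|\Delta|^2\,d\omega\,d\tilde\omega,\qquad\bar\partial k_0=\frac{\langle r,\partial h\rangle}{\|h\|^2}.$$
By (A.3) and (A.5), both $\|r\|$ and $|\bar\partial k_0|$ are at most $\mathcal E^CJ^{-\gamma/4}$ on $|s|\le\rho$.

The Cauchy transform
$$k_1(s)=\frac1\pi\int_{|w|<\rho}\frac{\bar\partial k_0(w)}{s-w}\,d^2w$$
satisfies $\bar\partial k_1=\bar\partial k_0$ in the disc, and $|k_1|\le2\rho\sup|\bar\partial k_0|$. Hence $k=k_0-k_1+k_1(0)$ is analytic on $|s|<\rho$, with $k(0)=1$ and $\|h'-kh\|\le\mathcal E^CJ^{-\gamma/4}$.

For real $s$ we have $(g-kg')h=e+g'(h'-kh)$. So (A.3) and (A.4) give $|g-kg'|\le\mathcal E^CJ^{-\gamma/4}$ on $(-\rho,\rho)$.

Now fix $c_0$ so small that each of the finitely many factors $\mathcal E^C$ above is at most $J^{\gamma/16}$. With $\xi=J^{-\gamma/8}$, we obtain

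$$|h'(s,\omega)-k(s)h(s,\omega)|\le\xi\qquad(|s|<\rho,\ \max_i|\omega_i|\le\rho),\tag{A.6}$$

$$|g(s)-k(s)g'(s)|\le\xi\qquad(-\rho<s<\rho).\tag{A.7}$$

Since $\|h'\|\ge J^{-\gamma/16}>\|h'-kh\|$, the function $k$ has no zeros. Also $|k|\le J$. Let $L=\log k$ with $L(0)=0$. The Borel–Carathéodory inequality gives

$$|L(s)|\le\log p,\qquad|s|\le\rho/2.\tag{A.8}$$

*Step 3: $k$ is bounded on $|s|\le1/r_p$.* In a half-disc with center $0$ and radius $\rho/2$, the arc has harmonic measure at most $4|s|/\rho$ at $s$. For $|s|\le2T$ this is at most $8/(c_0\ell)$. The two-constants theorem thus gives the following fact.

(∗) If $f$ is analytic on such a closed half-disc, with $|f|\le C$ on the diameter and $|f|\le(\log p)^2$ throughout, then $|f|\le C'$ at its points with $|s|\le2T$.

Consider first $\mathcal G_3$. On the real line, $g$ and $g'$ have modulus at most one and real part at least $2\pi_*-1>0$. By (A.7), the values of $k$ on $(-\rho,\rho)$ lie in a fixed compact subset of $\mathbb C\setminus(-\infty,0]$. So $L$ is the principal logarithm there and is bounded. Apply (∗) to $L$ in the upper and lower half-discs. This gives $|k|\le C$ on $|s|\le T=1/r_p$.

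Now consider $\mathcal G_1$. Use (A.6) at $s=-iu$, $\omega=0$, for real $|u|\le\rho/2$. By (A.1), $h(-iu,0)$ and $h'(-iu,0)$ are at least $e^{-C\rho}$, which is of larger order than $\xi$. By continuity of $L$ and equality of the $y$-marginals,
$$L(-iu)=d_{H'}(u)-d_H(u)+o(1)$$
uniformly in $u$. Let $\Psi(s)=\int_0^sL$. Condition (N3), for both $H$ and $H'$, gives
$$|\Psi(-iu)|\le C(T+|u|)^3/T.$$

Apply (∗) to $T\Psi(s)/(T\pm s)^3$ in the half-disc $\pm\operatorname{Re}s\ge0$. There $|T\pm s|\ge(T+|s|)/\sqrt2$, and (A.8) supplies the bound throughout. We get $|\Psi|\le CT^2$ on $|s|\le2T$, and hence $|L|\le CT$ on $|s|\le T$. Cauchy's estimate and the Schwarz lemma then give

$$|\partial L(0)|\le C,\qquad|L(s)-s\,\partial L(0)|\le C|s|^2/T\quad(|s|\le T).\tag{A.9}$$

Both priors have mean zero, so $g(s)$ and $g'(s)$ are $1+O(s^2)$. Taking $s=\sqrt\xi$ in (A.7) and (A.9) yields $|\partial L(0)|\le C\sqrt\xi$. By (A.9) again, $|k|\le C$ on $|s|\le\sqrt T=1/r_p$.

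*Step 4: conclusion.* Apply Lemma A.3 with $S=1/r_p$, first to (A.7) and then to (A.6). This gives
$$W_1(G,G')+W_1(H,H')\le Cr_p,$$
which proves (a). It also gives $W_1(Q(G,H),Q(G',H'))\le Cr_p$. Combine this with (3) and Lemma A.2. Every $\eta^{-1}$-Lipschitz function $f$ with values in $[0,1]$ then satisfies

$$\Big|\int f\,dP_v-\int f\,dP_\theta\Big|\le Cr_p/\eta.\tag{A.10}$$

For (b), let $D$ consist of the points $(t,X_j,Y_j)$ outside $\Gamma^\eta$ with $j\in\mathcal R$. If $D$ is empty there is nothing to prove. Otherwise take $f=(1-\operatorname{dist}(\cdot,D)/\eta)_+$.

The number of selected $v_j$ missed by $\Gamma^\eta$ is at most $p\int f\,dP_v$. If $f(\theta_j,X_j,Y_j)>0$, then this point is outside $\Gamma$, and $(X_j,Y_j)$ is within $\eta$ of the data of a selected gene. Hence $p\int f\,dP_\theta\le V(\Gamma)+b(\eta)$. Use (A.10) and maximize over $\Theta$. ∎

**Proof of Corollary 4.1.**

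Take $\eta=2Cr_p/(\beta\epsilon)$, so that $Cpr_p/\eta\le\epsilon K/2$. Write $Z$ as the sum of independent normal vectors with covariances $\Sigma-\sigma_0^2I$ and $\sigma_0^2I$. Given $\theta$ and the first vector, the $X_j$ are independent with densities at most $1/\sigma_0$.

Every gene counted by $b(\eta)$ has $|X_j|$ within $\eta$ below the selection cutoff. The VC bound for intervals gives $b(\eta)\le2\eta p/\sigma_0+O_P(\sqrt p)$. This is at most $\epsilon K/2$ with probability tending to one, uniformly.

On this event and that of Theorem 3.1, every competing rule $\Gamma$ has $\bar V(\Gamma^\eta)\le qK$. The sets reported by $\Gamma^\eta$ lie within the intervals of $\Gamma$ widened by $(1+a)\eta$ on each side. These widened intervals are therefore feasible in (4). ∎

**Proof of Theorem 4.2.**

Let $H=H_\theta$ and $m(u)=p^{-1}\sum_je^{uZ_j}$. Condition on errors satisfying (N1). The ratio of $p^{-1}\sum_je^{uX_j}$ to $e^{\tau^2u^2/2}m(u)$ has mean one. By (A.1), its variance is at most
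$$\frac{e^{\tau^2u^2}m(2u)}{p\,m(u)^2}\le\frac\kappa p\,e^{(\tau^2+4)u^2+Cu}\le\kappa p^{-1/2}e^{Cu}\to0.$$
So, before truncation, $\hat\tau^2-\tau^2=2u^{-2}\{d_H(u)+o_P(1)\}$. By (A.2), $|d_H(u)|\le2u/\delta$ with probability at least $1-\delta$. The result follows since $u\asymp\sqrt{\log p}$. ∎

**Proof of Theorem 4.3.**

Let $H=H_\theta$. Condition on errors satisfying (N1) and (N2), an event of probability at least $1-2\delta$. Fix a disc centered at zero that contains all the points $\zeta'$. On a slightly larger disc, (A.1) and the normal tails of $G$ give
$$E|M(s)-g(s)A_H(s)|^2\le C/p.$$
The difference is analytic. By the mean value inequality and Markov's inequality, its supremum on the smaller disc is at most $Cp^{-1/2}$, outside an event of probability $\delta$. Since $|g(-\bar s)|=|g(s)|$, Lemma A.1 gives

$$\psi(G)\le Cp^{-1/2},\qquad\psi(G')\ge c|g(\zeta')|-Cp^{-1/2}\quad(G'\in\mathcal G_4).\tag{A.11}$$

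With $a=\tau^2/\tau'^2$, we have
$$g(\zeta')=\pi_0\{1+\exp(\lambda-a\lambda'-i\pi a)\}.$$
For $a\le2$ the exponent lies in a compact subset of the strip $-2\pi\le\operatorname{Im}w\le0$. In that strip $1+e^w$ has only the simple zero $w=-i\pi$. Hence

$$|g(\zeta')|\ge c(|\tau'-\tau|+|\pi_0'-\pi_0|)\qquad\text{if }\tau'^2\ge\tau^2/2.\tag{A.12}$$

By (A.11), $G$ passes the first step, so $\tilde\tau\ge\tau$. Then (A.11) and (A.12) give $\tilde\tau-\tau\le Cp^{-1/4}$. The second search region therefore contains $G$ and lies within the range of (A.12). Since $\psi(\hat G)\le\psi(G)$, both parameters are estimated within $Cp^{-1/2}$. Consequently $W_1(\hat G,G)$ and the total variation norm $\|\hat G-G\|_{TV}$ are also at most $Cp^{-1/2}$.

Inversion is continuous in the Banach algebra $\mathbb C\delta_0\oplus L^1(\mathbb R)$, and $\mathcal G_4$ is compact in it. Thus $\|\hat G^{-1}\|_{TV}\le C$.

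Write $\|\cdot\|_{\mathcal D}$ for the supremum over sets of the type in $\mathcal D$, in the relevant dimension. These classes have finite VC dimension and are closed under affine substitutions. In particular, $\|\nu*\mu\|_{\mathcal D}\le\|\nu\|_{TV}\|\mu\|_{\mathcal D}$. By the second VC bound, outside a further event of probability $\delta$,
$$\|P_\theta-Q(G,H)\|_{\mathcal D}+\|F_p-G*H\|_{\mathcal D}\le Cp^{-1/2}.$$
The identity
$$\hat H-H=\hat G^{-1}*\{F_p-G*H+(G-\hat G)*H\}$$
now gives $\|\hat H-H\|_{\mathcal D}\le Cp^{-1/2}$. Finally, integrate over the sections $\{(z,y):(t,t+z,y)\in D\}$ to obtain
$$\|\hat Q-Q(G,H)\|_{\mathcal D}\le\|\hat H-H\|_{\mathcal D}+\|\hat G-G\|_{TV}\le Cp^{-1/2}.\qquad∎$$

**Proof of Theorem 5.1.**

*Part (a) for $\mathcal G_1$ and $\mathcal G_2$.* Put $m=\lceil16\log p\rceil$. Let $\Lambda$ be a $p\times m$ matrix of independent standard normals, and set
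$$\Sigma=\frac12I+\frac1{4m}\Lambda\Lambda^\top.$$
Since $P(\chi_m^2>2m)\le(2/e)^{m/2}\le p^{-2}$, condition (1) holds with probability at least $1-1/p$.

The $p\times n$ matrix with rows $(Z_j,Y_j)$ can be written as $\Xi/\sqrt2+\Lambda\Omega/(2\sqrt m)$. Here $\Xi$ and $\Omega$ are independent standard normal matrices of sizes $p\times n$ and $m\times n$. Take $G=N(0,\tau^2)$ with $\tau\ge0$. Condition on $\Omega$ and average over $\Lambda$. The rows $(X_j,Y_j)$ are then i.i.d. centered normal with covariance
$$\frac12I+\frac1{4m}\big(\Omega^\top\Omega+4m\tau^2e_1e_1^\top\big).$$

The $(1,1)$ entry of the Wishart matrix $\Omega^\top\Omega$ equals a function of the other entries plus an independent $\chi^2_{m-n+1}$ variable, namely its Schur complement. Raising $\tau^2$ by $v$ has the same effect on the data as shifting this variable by $4mv$. Its density is unimodal and at most $C/\sqrt m$. Hence the two laws of the data differ by at most $Cv\sqrt m$ in total variation. Choose $v=c/\sqrt{\log p}$ so that this is at most $1/16$.

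The two priors are at Wasserstein distance $\sqrt{2/\pi}\,(\sqrt{\tau^2+v}-\tau)$. This is of order $(\log p)^{-1/4}$ for $\tau=0$, and of order $(\log p)^{-1/2}$ for fixed $\tau>0$. Under one of the two laws, any estimator errs by at least half this distance with probability at least $15/32$. Discard the event that (1) fails. Some fixed $\Sigma$ satisfying (1) then gives error probability at least $1/4$.

*Part (a) for $\mathcal G_3$ and $\mathcal G_4$.* Take $\Sigma=I$, so that the contrasts carry no information. Let $\varphi$ be the standard normal density, put $\nu=\sqrt{8\log p}$, and define
$$f_\pm(t)=\varphi(t)\{1\pm(\cos\nu t-e^{-\nu^2/2})/2\}.$$
The priors $\pi_*\delta_0+(1-\pi_*)f_\pm$ belong to $\mathcal G_3$. The test function $\nu^{-1}\cos\nu t$ shows that their distance is at least $c/\nu$.

The convolution $(f_+-f_-)*\varphi$ equals the $N(0,2)$ density times $e^{-\nu^2/4}\cos(\nu x/2)-e^{-\nu^2/2}$. Its $L^1$ norm is at most $2p^{-2}$. The laws of the data thus differ by at most $2/p$, and the same two-point argument applies.

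For $\mathcal G_4$, change $\pi_0$ by $cp^{-1/2}$. The Kullback–Leibler divergence between the laws of the data is at most $Cc^2$, while the Wasserstein distance is a constant multiple of $cp^{-1/2}$. Take $c$ small and use Pinsker's inequality.

*Part (b).* Use the first construction with the priors $\delta_0$ and $N(0,v)$. Let $\mathcal S$ be the event that the average reported length is at most $\sqrt v/32$.

Under $N(0,v)$, given $\Lambda$, $\Omega$ and the data, each $\theta_j$ is normal with variance $v/(1+2v)$. Its density is at most $v^{-1/2}$. On $\mathcal S$, the conditional expectation of $1-V/R$ is therefore at most $1/32$. Markov's inequality gives $P(\mathcal S,\ V\le R/2)\le1/16$. By the hypothesis,
$$P(\mathcal S)\le1/4+1/16+1/p.$$

Under $\delta_0$, the probability of $\mathcal S$ is then at most $3/8+1/p$. Consequently it is at most $1/2$ for some fixed $\Sigma\succeq I/2$ satisfying (1). Since $\sqrt v\asymp(\log p)^{-1/4}$, the proof is complete. ∎
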